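\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\A}{\mathcal A}
\newcommand{\im}{\mathrm i}
\newcommand{\df}{\,\mathrm d}
\newcommand{\pt}{\partial}
\newcommand{\vp}{\varphi}
\newcommand{\Om}{\Omega}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Small-Time Observability and Geometric Conditions for a Schr\"odinger Equation with an Interior Degeneracy Point}
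\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Dirichlet problem for $\im\pt_t\vp-\Div(|x|^\alpha\nabla\vp)=0$ in a bounded $C^3$ domain of $\R^N$, $N\ge2$, that contains the origin. Yang, Shokor, Gu and Zhong proved observability from the boundary set $\{x\cdot\nu>0\}$ when the time $T$ is large and $3\alpha+N>4$. We prove it for every $T>0$ and every $\alpha\in(0,2)$, and show that the logarithm of the cost is of order $(2-\alpha)^{-2}T^{-1}$ as $T\to0$. Suppose next that the boundary is smooth and has only finite-order contact with the rays. Then observability holds in every time, with cost at most $Ce^{C/T}$, from any open boundary set that satisfies a geometric control condition and a non-focusing condition on one spherical cap of directions. Rays that are trapped only by diffraction at the origin need not be observed. In such domains, if $\alpha<1$, a neighborhood of a boundary point nearest to the origin can be left unobserved. For each $\alpha\in(1,2)$ we give planar discs in which omitting any such neighborhood destroys observability in every time.
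\end{abstract}

\section{Introduction}\label{S1}

By the Hilbert Uniqueness Method \cite{Lions}, exact controllability of a conservative equation is equivalent to an observability inequality for its adjoint. For the classical Schr\"odinger equation, boundary observability holds in arbitrarily short time. This was proved for multiplier sets in \cite{Mach}. Lebeau \cite{Lebeau} proved it for the much larger class of sets that satisfy the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}.

When the principal coefficient vanishes at an interior point, geometric optics changes in two ways. Rays bend around the point, and a wave that hits the point can be scattered in all directions. We study the effect on observability for the problem
\begin{equation}\label{eq}
\begin{cases}
\im\pt_t\vp-\Div(|x|^\alpha\nabla\vp)=0,&\text{in }\Om\times(0,T),\\
\vp=0,&\text{on }\pt\Om\times(0,T),\\
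\vp(0)=\vp^0,&\text{in }\Om.
\end{cases}
\end{equation}
Throughout, $N\ge2$, $\alpha\in(0,2)$, and $\Om\subset\R^N$ is a bounded connected open set of class $C^3$ with $0\in\Om$ and outward unit normal $\nu$. We write
\[
w=|x|^\alpha,\qquad \A u=-\Div(w\nabla u),\qquad \beta=1-\frac\alpha2,\qquad \rho=\frac{|x|^\beta}{\beta}.
\]
Let $R_0$ and $R_1$ be the minimum and the maximum of $|x|$ on $\pt\Om$, and put
\[
\rho_i=\frac{R_i^\beta}{\beta},\qquad \Gamma_0=\{x\in\pt\Om:x\cdot\nu>0\},\qquad \theta=\frac12\max_{\pt\Om}(w\,x\cdot\nu).
\]
For a relatively open set $\Gamma\subset\pt\Om$, the \emph{cost} $K(T,\Gamma)$ is the least constant such that
\begin{equation}\label{obs}
\int_\Om w|\nabla\vp^0|^2\df x\le K(T,\Gamma)\int_0^T\!\!\int_\Gamma|\pt_\nu\vp|^2\df S\df t
\end{equation}
for all $\vp^0$ in the energy space $H_0^1(\Om;w)$. It is $+\infty$ if there is no such constant.

Yang, Shokor, Gu and Zhong \cite[Theorem 4.3]{YSGZ} proved that $K(T,\Gamma_0)<\infty$ if $3\alpha+N>4$ and $T$ exceeds a positive threshold. They regularize $w$ and use the multiplier $x\cdot\nabla+N/2$. Large-time inequalities for boundary degeneracy are obtained in \cite{YSWZ,YGZZ}, and wave equations with an interior degeneracy point are studied in \cite{YG,YGSZ}. We know of no earlier result for \eqref{eq} in small time or under a geometric control condition.

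The origin is a cone point of the metric $|x|^{-\alpha}\mathrm dx^2$, so the closest microlocal work concerns conic diffraction. Cheeger and Taylor \cite{CT} described the diffracted wave by a half-wave propagator on the cross-section of the cone. Melrose and Wunsch \cite{MW} showed that it is weaker than the geometric wave if the incident wave does not focus. Burq \cite{Burq98} studied the control of waves in planar domains with corners. Baskin and Wunsch \cite{BW} proved resolvent estimates on conic manifolds when the geometric rays escape, assuming among other things that cone points are not conjugate. In our problem the boundary may refocus an open family of rays exactly at the origin.

We obtain three results.
\begin{enumerate}
\item Neither restriction in \cite{YSGZ} is needed. For all $\alpha\in(0,2)$ and $T>0$,
\[
K(T,\Gamma_0)\le\frac{C\theta}{(2-\alpha)T}\exp\Big(\frac{CR_1^{2-\alpha}}{(2-\alpha)^2T}\Big)
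\]
with an absolute constant $C$. The exponent has the right order in $T$ and in $2-\alpha$ as $T\to0$.
\item Let $\pt\Om$ be smooth, with finite-order contact with the rays. Then $\Gamma_0$ can be replaced by any open $\Gamma$ that satisfies conditions (G) and (F) of Definition \ref{def:GF}, and the cost is at most $Ce^{C/T}$. Condition (G) is geometric control, where a ray that hits the origin is continued only along limits of rays that miss it. Condition (F) asks that, in one spherical cap of a prescribed size, almost no ray from the origin returns to it unobserved. The set $\Gamma_0$ satisfies both.
\item The value $\alpha=1$ is a threshold in the plane. For $\alpha<1$, in any dimension and any domain as in 2, an explicit patch around a boundary point nearest to the origin can be left unobserved. For each $\alpha\in(1,2)$ there are planar discs in which \eqref{obs} fails for every $T$ as soon as $\Gamma$ misses a neighborhood of that point. For the Laplacian in a disc, by contrast, every open arc suffices \cite{ALM}.
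\end{enumerate}
The main new step is the analysis of a defect measure at the origin. Its radial part is generated by a bounded sequence of amplitudes on the sphere. Only the weak limit of this sequence can be diffracted, and a uniqueness property of the scattering operator (Lemma \ref{lem:anti}) forces that limit to vanish.

Section \ref{S2} recalls the functional setting and reduces \eqref{obs} to a resolvent estimate. Section \ref{S3} treats rays and propagation through the origin. Section \ref{S4} contains the observability results, and Section \ref{S5} lists what remains open. The three results above are Theorem \ref{thm:mult}, Theorem \ref{thm:gcc}, and Corollary \ref{cor:patch} together with Theorem \ref{thm:fail}.

\section{Solution spaces}\label{S2}

\subsection{The operator}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Om)$. The space $H_0^1(\Om;w)$ is the completion of $C_0^\infty(\Om)$ for the norm $\|u\|_1=\|w^{1/2}\nabla u\|$. The following facts, from \cite[Section 2]{YSGZ}, hold for all $\alpha\in(0,2)$. We have Hardy's inequality
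\begin{equation}\label{hardy}
(N-2+\alpha)\,\||x|^{-\beta}u\|\le2\|u\|_1 .
\end{equation}
The operator $\A$, with domain $D(\A)=\{u\in H_0^1(\Om;w):\A u\in L^2(\Om)\}$, is self-adjoint. It has compact resolvent and first eigenvalue $\lambda_1>0$, and $\|u\|_1=\|\A^{1/2}u\|$. The solution of \eqref{eq} is $\vp(t)=e^{\im t\A}\vp^0$, and the map $\vp^0\mapsto\pt_\nu\vp$ is bounded from $H_0^1(\Om;w)$ to $L^2(\pt\Om\times(0,T))$. It is therefore enough to prove \eqref{obs} for finite sums of eigenfunctions.

Functions in $D(\A)$ are $H^2$ away from the origin, up to $\pt\Om$. Elliptic regularity and the multiplicative trace inequality give
\begin{equation}\label{trace}
\|\pt_\nu u\|_{L^2(\pt\Om)}^2\le C\|u\|_1\|\A u\|,\qquad u\in D(\A).
\end{equation}

\subsection{Resolvent estimates}

We use the multiplier of \cite{Mach,YSGZ} on the stationary equation, where no regularization is needed.

\begin{lemma}\label{lem:rellich}
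We have $\lambda_1^{-1/2}\le\rho_1$. For all $u\in D(\A)$ and $\lambda\in\R$,
\begin{equation}\label{rellich}
\|u\|_1^2\le\rho_1^2\|(\A-\lambda)u\|^2+\frac{2\theta}\beta\|\pt_\nu u\|_{L^2(\Gamma_0)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
By density, $\Real(x\cdot\nabla u,u)=-\frac N2\|u\|^2$. Hence
\begin{equation}\label{dil}
\|x\cdot\nabla u+\tfrac N2u\|^2+\tfrac{N^2}4\|u\|^2=\|x\cdot\nabla u\|^2\le R_1^{2\beta}\|u\|_1^2,
\end{equation}
which gives the first claim. Let $f=(\A-\lambda)u$. In $\Om\setminus\{0\}$,
\begin{multline*}
\Div\Big[\tfrac12\big(w|\nabla u|^2-\lambda|u|^2\big)x-\Real\big((x\cdot\nabla\bar u)\,w\nabla u\big)\Big]\\
=\big(\tfrac N2-\beta\big)w|\nabla u|^2-\tfrac N2\lambda|u|^2+\Real(f\,x\cdot\nabla\bar u).
\end{multline*}
Integrate over $\Om\cap\{|x|>\epsilon\}$. The inner boundary term is at most $C\epsilon\int_{|x|=\epsilon}(w|\nabla u|^2+|\lambda||u|^2)\df S$ in absolute value. It tends to zero along some sequence $\epsilon\to0$, because the integrand is in $L^1(\Om)$. Since $\|u\|_1^2-\lambda\|u\|^2=(f,u)$, we get
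\[
\beta\|u\|_1^2=\frac12\int_{\pt\Om}w|\pt_\nu u|^2\,x\cdot\nu\df S+\Real\big(f,x\cdot\nabla u+\tfrac N2u\big).
\]
By \eqref{dil}, $\|u\|_1^2\le\theta\beta^{-1}\|\pt_\nu u\|^2_{L^2(\Gamma_0)}+\rho_1\|f\|\|u\|_1$, and \eqref{rellich} follows.
\end{proof}

The next proposition combines two known ideas: the resolvent criterion of \cite{BZ,Miller05} and the passage from waves to the Schr\"odinger equation in \cite{Miller04,Miller05}. We give a proof because we need absolute constants.

\begin{proposition}\label{prop:cost}
Let $M_1\ge\lambda_1^{-1/2}$ and $M_2>0$ satisfy
\begin{equation}\label{res}
\|u\|_1^2\le M_1^2\|(\A-k^2)u\|^2+M_2\|\pt_\nu u\|_{L^2(\Gamma)}^2,\qquad u\in D(\A),\ k\ge0 .
\end{equation}
Then $K(T,\Gamma)\le CM_2T^{-1}\exp(CM_1^2/T)$ for all $T>0$, with an absolute constant $C$.
\end{proposition}

\begin{proof}
All data in this proof are finite sums of eigenfunctions.

\emph{Step 1. An estimate for waves.} Fix $\chi\in C_0^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. For $L\ge2M_1$ let $v(s)=\chi(s/L)\cos(s\A^{1/2})u$. Then
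\[
\int_\R\|v\|_1^2\df s\ge\frac L4\|u\|_1^2,\qquad \int_\R\|(\pt_s^2+\A)v\|^2\df s\le\frac CL\|u\|_1^2 .
\]
Apply \eqref{res} to the Fourier transform of $v$ and use Plancherel's theorem. If $L$ is a large absolute multiple of $M_1$, the error term is absorbed and
\begin{equation}\label{wave}
\|u\|_1^2\le\frac{8M_2}L\int_{-L}^L\|\pt_\nu\cos(s\A^{1/2})u\|_{L^2(\Gamma)}^2\df s .
\end{equation}

\emph{Step 2. An entire multiplier.} The function
\[
g(z)=\prod_{j\ge1}\Big(\frac{\sin(z/j^2)}{z/j^2}\Big)^2
\]
is entire, of exponential type at most $\pi^2/3<4$, and $g\ge\frac12$ on $[-1,0]$. For real $z$, each factor with $j^2\le|z|/e$ is at most $e^{-2}$, so $0\le g(z)\le e^{2-\sqrt{|z|}}$. Put
\[
n=\lceil64L^2/T\rceil,\qquad G(\lambda)=\int_{-\infty}^{T\lambda/(16n)}g(z)^n\df z .
\]
Then $G$ is entire, of type less than $T/4$, and
\[
2^{-n}\le G(\lambda)\le4e^{2n}\quad(\lambda\ge0),\qquad 0\le G(\lambda)\le8e^{2n}e^{-\sqrt{nT|\lambda|}/8}\quad(\lambda<0).
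\]
Since $\sqrt{nT}/8\ge L$, the entire functions $F_s(\lambda)=G(\lambda)\cos(s\sqrt\lambda)$, $|s|\le L$, are bounded by $8e^{2n}$ on $\R$. Their type is also less than $T/4$. By the Paley--Wiener--Schwartz theorem, $F_s(-\im\pt_t)$ is convolution with a distribution supported in $(-T/4,T/4)$. Its norm on $L^2(\R;L^2(\Gamma))$ is at most $8e^{2n}$. Applying it to $1_{(0,T)}\pt_\nu\vp$ gives
\begin{equation}\label{conv}
\int_{T/4}^{3T/4}\|\pt_\nu F_s(\A)\vp(t)\|_{L^2(\Gamma)}^2\df t\le64e^{4n}\int_0^T\|\pt_\nu\vp\|_{L^2(\Gamma)}^2\df t .
\end{equation}

\emph{Step 3. Conclusion.} Take $u=G(\A)\vp(t)$ in \eqref{wave}, integrate over $T/4<t<3T/4$, and use \eqref{conv}. This yields
\[
\frac T2\,4^{-n}\|\vp^0\|_1^2\le1024\,M_2e^{4n}\int_0^T\|\pt_\nu\vp\|_{L^2(\Gamma)}^2\df t .
\]
Finally, $n\le1+CM_1^2/T$.
\end{proof}

\section{Propagation}\label{S3}

\subsection{Rays}

Let $\Sp$ be the unit sphere of $\R^N$ with its geodesic distance. Put
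\[
\tau=\frac\pi\beta=\frac{2\pi}{2-\alpha},\qquad d=\dist(\tau,2\pi\mathbb Z)\in[0,\pi].
\]
Two points of $\Sp$ are joined by a geodesic of length $\tau$ exactly when their distance is $d$.

A \emph{free ray} is a solution, in $x\ne0$, of the Hamiltonian system
\begin{equation}\label{ham}
\dot x=|x|^\alpha\xi,\qquad\dot\xi=-\frac\alpha2\frac{x}{|x|^2},\qquad|x|^\alpha|\xi|^2=1 .
\end{equation}
The angular momentum $x\wedge\xi$ is conserved, so the ray lies in a plane through the origin. If $\vartheta$ is the polar angle in that plane, then $\rho e^{\im\beta\vartheta}$ moves on a straight line at unit speed. The ray is \emph{radial} if $x\wedge\xi=0$, and we then call $x/|x|$ its \emph{direction}, whether it is incoming or outgoing. Along a complete non-radial ray, $\vartheta$ is monotone and has total variation $\tau$.

In this section we assume:
\begin{itemize}
\item[(H)] $\pt\Om$ is $C^\infty$, and no free ray has contact of infinite order with it.
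\end{itemize}
Every real-analytic boundary satisfies (H), because maximal free rays are analytic and unbounded.

Under (H), the \emph{generalized rays} of Melrose and Sj\"ostrand \cite{MS,BLR} are uniquely defined in $\overline\Om\setminus\{0\}$. They are locally finite unions of free arcs and of gliding arcs in $\pt\Om$. At a transversal reflection, $\xi$ jumps by a negative multiple of $\nu$. On a gliding arc, a nonpositive multiple of $\nu$ is added to $\dot\xi$ in \eqref{ham}. A generalized ray continues forever unless it reaches the origin, which it can do only radially.

A point $(x,\xi)$ with $x\in\pt\Om$ is \emph{nondiffractive} if the free ray through it lies outside $\overline\Om$ at some arbitrarily small times, of either sign. Transversal points are nondiffractive. So are the points of a gliding arc, apart from isolated ones. A ray is \emph{observed} if it passes through a nondiffractive point with $x\in\Gamma$.

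\begin{definition}\label{def:GF}
A \emph{geometric ray} is a succession of generalized rays with the following rule: after reaching the origin with direction $y$, it leaves with some direction $y'$ such that $\dist(y,y')=d$. Let $\mathcal L$ be the set of $y\in\Sp$ such that the generalized ray leaving the origin with direction $y$ returns to the origin without being observed. We consider two conditions on $\Gamma$.
\begin{itemize}
\item[(G)] Every geometric ray defined on $[0,\infty)$ is observed.
\item[(F)] There is an open cap $U\subset\Sp$ of radius greater than $d/2$ such that $\mathcal L\cap U$ has measure zero.
\end{itemize}
\end{definition}

\begin{remark}
The set $\Gamma_0$ satisfies (G) and (F). Indeed, $x\cdot\xi$ increases at rate $\beta$ on free arcs, and reflection or gliding where $x\cdot\nu\le0$ can only add to it. Also $|x\cdot\xi|\le|x|^\beta$. So an unobserved geometric ray has length at most $2\rho_1$, and $\mathcal L$ is empty.
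\end{remark}

\subsection{The scattering operator}

Let $\Pi_\ell$ be the projection of $L^2(\Sp)$ onto the spherical harmonics of degree $\ell$. Put
\[
m=\frac{N-2+\alpha}2,\qquad\omega_\ell=\sqrt{\ell(\ell+N-2)+m^2},\qquad S=\sum_{\ell\ge0}e^{-\im\tau\omega_\ell}\Pi_\ell .
\]
Thus $S=\exp(-\im\tau\sqrt{-\Delta_\Sp+m^2})$. By propagation of singularities for the half-wave group \cite[Section 1]{DG}, the kernel of $S$ is smooth at every pair $(y,y')$ with $\dist(y,y')\ne d$.

The next lemma is an antilocality property of $S$. The reflection in time in its proof goes back to the Reeh--Schlieder theorem and to Masuda \cite{Masuda}. Step 2 is the classical Borel--Laplace argument for power series.

\begin{lemma}\label{lem:anti}
Assume $d>0$. If $b\in L^2(\Sp)$ and $Sb$ both vanish on an open cap of radius greater than $d/2$, then $b=0$.
\end{lemma}

\begin{proof}
\emph{Step 1. Reduction to one variable.} Since $S$ commutes with rotations, we may average over rotations near the identity and shrink the cap slightly. So we may assume that $b$ is smooth. Let $e$ be so close to the center that $b$ and $Sb$ vanish on a cap of radius $r_0>d/2$ about $e$. Put $m_\ell=\ell+\frac{N-2}2$, $b_\ell=(\Pi_\ell b)(e)$, and
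\[
f_1(t)=\sum_\ell b_\ell e^{-\im tm_\ell},\qquad f_2(t)=\sum_\ell e^{-\im\tau\omega_\ell}b_\ell e^{-\im tm_\ell}.
\]
These functions are continuous for $\Image t\le0$ and holomorphic for $\Image t<0$, and $f_i(t+2\pi)=(-1)^Nf_i(t)$. Their even parts are the values at $e$ of the solutions of
\[
\big(\pt_t^2-\Delta_\Sp+\tfrac{(N-2)^2}4\big)v=0
\]
with Cauchy data $(b,0)$ and $(Sb,0)$. By finite speed of propagation, $f_1$ and $f_2$ are odd on $(-r_0,r_0)$.

\emph{Step 2. The function $f_2$ is analytic at $t_0\in\R$ if and only if $f_1$ is analytic at $t_0+\tau$.} We have $\omega_\ell^2=m_\ell^2+c$ with a constant $c>0$. The coefficients of $f_2$ and of $f_1(\cdot+\tau)$ are obtained from each other by multiplying by $q(m_\ell)$, where
\[
q(z)=\exp\big(\mp\im\tau z(\sqrt{1+c/z^2}-1)\big)=1+\sum_{j\ge1}q_jz^{-j},\qquad|q_j|\le R^j,
\]
for some $R>0$. For $z>R$ we can write $q(z)=1+\int_0^\infty\kappa(s)e^{-sz}\df s$, where $\kappa(s)=\sum_j q_js^{j-1}/(j-1)!$ satisfies $|\kappa(s)|\le Re^{Rs}$. Finitely many terms do not affect analyticity, so consider an absolutely convergent series $f(t)=\sum_{m_\ell>2R}\gamma_\ell e^{-\im tm_\ell}$. Then
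\[
\sum_{m_\ell>2R}q(m_\ell)\gamma_\ell e^{-\im tm_\ell}=f(t)+\int_0^\infty\kappa(s)f(t-\im s)\df s .
\]
If $f$ extends holomorphically to a disc centered on $\R$, so does the right side. Indeed, for $t$ in that disc, $t-\im s$ stays in the union of the disc and the lower half-plane. This proves both implications.

\emph{Step 3. Continuation.} Let $(-r,r)$ be the largest interval on which both functions are odd, and suppose $r<\infty$. Gluing $f_i(t)$ to $-f_i(-t)$ shows that $f_i$ is analytic on $(-r,r)$. By Step 2 and periodicity, each $f_i$ is also analytic on $(d-r,d+r)$ or on $(-d-r,-d+r)$. Since $0<d<2r$, each $f_i$ is analytic at a point $t_i\in\{r,-r\}$.

Then $f_i(t)+f_i(-t)$ is holomorphic in an upper half-disc centered at $t_i$ and continuous up to the diameter. It vanishes on half of the diameter, hence on all of it. Being even, it vanishes near both $r$ and $-r$. This contradicts the choice of $r$.

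So $\sum_\ell b_\ell\cos(tm_\ell)=0$ on $\R$, and every $b_\ell$ is zero. As $e$ ranges over an open set, every spherical harmonic $\Pi_\ell b$ vanishes identically.
\end{proof}

\subsection{Semiclassical measures}

Consider real-valued $u_j\in D(\A)$ and numbers $k_j=1/h_j\to\infty$ with
\begin{equation}\label{quasi}
\|u_j\|=1,\qquad\|(\A-k_j^2)u_j\|=o(k_j),\qquad\|\pt_\nu u_j\|_{L^2(\Gamma)}=o(k_j).
\end{equation}
Then $\|u_j\|_1=O(k_j)$. Extend $u_j$ by zero. After extraction, the sequence has a finite semiclassical measure $\mu\ge0$ on $T^*(\R^N\setminus\{0\})$; see \cite[Chapter 5]{Zworski}.

We quote the following standard result from \cite{GL,Burq97,BG,Burq02}. Its proof is local in $x$, so it applies away from the origin, where $w$ is smooth and positive. The versions stated for waves apply to $k_j^{-1}e^{\im sk_j}u_j(x)$.

\begin{proposition}\label{prop:known}
Assume (H) and \eqref{quasi}.
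\begin{itemize}
\item[(i)] The measure $\mu$ is supported in $\{x\in\overline\Om,\ |x|^\alpha|\xi|^2=1\}$, and $\int\chi u_j^2\df x\to\int\chi\df\mu$ for continuous $\chi(x)$ with compact support in $\R^N\setminus\{0\}$.
\item[(ii)] Over $\Om\setminus\{0\}$, the measure $\mu$ is invariant under the flow \eqref{ham}.
\item[(iii)] The support of $\mu$ is a union of maximal generalized rays. It contains no nondiffractive point over $\Gamma$.
\end{itemize}
\end{proposition}

Over $\{0<|x|<R_0\}$ write $\mu=\mu^0+\mu^1$, where $\mu^0$ is the restriction of $\mu$ to $\{x\wedge\xi=0\}$. The radial rays fill two copies of $(0,\rho_0)\times\Sp$, one incoming and one outgoing, on which the flow is translation in $\rho$. Since $u_j$ is real, $\mu$ is even in $\xi$. By (ii), there is a finite measure $\sigma$ on $\Sp$ such that
\begin{equation}\label{sigma}
\mu^0=\tfrac12\,\mathrm d\rho\otimes\sigma\quad\text{on each of the two copies}.
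\end{equation}

\begin{lemma}\label{lem:amp}
There is a bounded sequence $(a_j)$ in $L^2(\Sp)$ such that $a_j=S\overline{a_j}$ and $\frac12|a_j|^2\df y\to\sigma$ weakly as measures.
\end{lemma}

\begin{proof}
We write $k=k_j$.

\emph{Step 1. Small angular momentum.} The map $u\mapsto|x|^{(N-\beta)/2}u$ is unitary from $L^2(\{|x|<R_0\})$ to $L^2((0,\rho_0)\times\Sp,\mathrm d\rho\df y)$. On harmonics of degree $\ell$ it transforms $\A$ into
\[
-\pt_\rho^2+\frac{n_\ell^2-1/4}{\rho^2},\qquad n_\ell=\frac{\omega_\ell}\beta>0 .
\]
Let $U_j$ be the image of $u_j$. Fix $I=(\rho_0/3,\rho_0/2)$ and $0\le\zeta\in C_0^\infty(I)$ with $\int\zeta=1$. Fix also $\chi\in C_0^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi(0)=1$.

For $\delta>0$, the operator $\chi(-\delta^{-2}h_j^2\Delta_\Sp)$ is a semiclassical pseudodifferential operator on $\Sp$ \cite[Chapter 14]{Zworski}, with principal symbol $\chi(\delta^{-2}|x\wedge\xi|^2)$. Such tangential operators can be tested against $\mu$, because $h_j\pt_\rho U_j$ is bounded in $L^2(I\times\Sp)$. So for every real polynomial $\phi(y)$,
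\[
\iint\zeta\phi\,|\chi(-\delta^{-2}h_j^2\Delta_\Sp)U_j|^2\df\rho\df y\longrightarrow\int\zeta\phi\,\chi(\delta^{-2}|x\wedge\xi|^2)^2\df\mu .
\]
By \eqref{sigma}, the right side tends to $\int\phi\df\sigma$ as $\delta\to0$. A diagonal argument over the monomials gives $\delta_j\to0$ such that $W_j=\chi(-\delta_j^{-2}h_j^2\Delta_\Sp)U_j$ satisfies
\begin{equation}\label{Wlim}
\iint\zeta\phi\,W_j^2\df\rho\df y\longrightarrow\int\phi\df\sigma\quad\text{for all polynomials }\phi.
\end{equation}
The function $W_j$ is real and contains only degrees $\ell\le\ell_j=\lfloor\delta_jk\rfloor$. For these degrees, $n_\ell=o(k)$ uniformly. Its components $W=\Pi_\ell W_j$ solve
\begin{equation}\label{ode}
-W''+\frac{n_\ell^2-1/4}{\rho^2}W-k^2W=F_{j,\ell},\qquad\sum_\ell\|F_{j,\ell}\|_{L^2((0,\rho_0)\times\Sp)}^2=o(k^2).
\end{equation}

\emph{Step 2. Solution of the radial equation.} Let $\mathcal H_n(z)=\sqrt{\pi z/2}\,H_n^{(1)}(z)$, where $H_n^{(1)}$ is the Hankel function. Debye's formula states that, uniformly for $0\le n\le z/2$ as $z\to\infty$,
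\begin{equation}\label{debye}
\mathcal H_n(z)=\Big(1-\frac{n^2}{z^2}\Big)^{-1/4}e^{\im(z-\pi n/2-\pi/4+\Theta(n,z))}+O(z^{-1}),\qquad\mathcal H_n'(z)=O(1).
\end{equation}
Here $\Theta(n,z)=\sqrt{z^2-n^2}-z+n\arcsin(n/z)$. This uniform version is the Liouville--Green theorem \cite[Chapter 6, Theorem 2.2]{Olver} for $\mathcal H''+(1-n^2/z^2+1/(4z^2))\mathcal H=0$, whose error-control function has variation $O(1/z)$ on $[z,\infty)$. We note that
\begin{equation}\label{Theta}
\pt_n\Theta=\arcsin(n/z),\qquad\pt_z\Theta=\sqrt{1-n^2/z^2}-1 .
\end{equation}

Fix $\ell\le\ell_j$ and $n=n_\ell$, and write $\mathcal H_n(k\rho)=X(\rho)+\im Y(\rho)$. The real functions $X,Y$ solve the homogeneous equation \eqref{ode}, and $XY'-X'Y=k$. By \eqref{debye}, $X$, $Y$ and $Y'/k$ are bounded on $I$. Lommel's integral gives, with $z=k\rho_0$,
\[
\int_0^{\rho_0}X^2\df\rho=\frac\pi{4k}\big[(z^2-n^2)J_n(z)^2+z^2J_n'(z)^2\big]=O(1).
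\]
All these bounds are uniform in $j$ and $\ell$, for $j$ large. Put $D_X=WX'-W'X$ and $D_Y=WY'-W'Y$. Then
\[
kW=D_YX-D_XY,\qquad D_X'=F_{j,\ell}X,\qquad D_Y'=F_{j,\ell}Y .
\]
By \eqref{hardy}, $W/\rho$ and $W'$ are square integrable near $\rho=0$. So are $X/\rho$ and $X'$, since $n>0$. Hence $D_X/\rho$ is integrable, and the limit of $D_X$ at $0$ must be zero.

Let $c_{j,\ell}$ be the mean of $D_Y/k$ over $I$. It is a real spherical harmonic of degree $\ell$. Integrating $D_X'$ from $0$ and $D_Y'$ within $I$, we obtain
\[
\sup_{\rho\in I}\|W-c_{j,\ell}X\|_{L^2(\Sp)}\le\frac Ck\|F_{j,\ell}\|_{L^2},\qquad
\|c_{j,\ell}\|_{L^2(\Sp)}\le C\big\||W|+k^{-1}|W'|\big\|_{L^2(I\times\Sp)}.
\]
Therefore $a_j=\sum_{\ell\le\ell_j}e^{-\im\pi n_\ell/2}c_{j,\ell}$ is bounded in $L^2(\Sp)$. Since $\pi n_\ell=\tau\omega_\ell$, we have $a_j=S\overline{a_j}$. Define the unitary operators
\[
E_j(\rho)=\sum_{\ell\ge0}\exp\big(\im\Theta(n_{\min(\ell,\ell_j)},k\rho)\big)\Pi_\ell,\qquad\rho\in I.
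\]
By orthogonality, \eqref{ode} and \eqref{debye},
\begin{equation}\label{Wa}
W_j=\Real\big(e^{\im(k\rho-\pi/4)}E_j(\rho)a_j\big)+o(1)\quad\text{in }L^2(I\times\Sp).
\end{equation}

\emph{Step 3. Identification of $\sigma$.} By \eqref{Wa},
\[
W_j^2=\tfrac12|E_ja_j|^2+\tfrac12\Real\big(e^{\im(2k\rho-\pi/2)}(E_ja_j)^2\big)+o(1)\quad\text{in }L^1(I\times\Sp).
\]
By \eqref{Theta}, $\pt_\rho E_j$ has norm $o(k)$. One integration by parts in $\rho$ shows that the second term contributes $o(1)$ to \eqref{Wlim}.

Since $|n_{\ell+1}-n_\ell|\le1/\beta$, \eqref{Theta} also shows that consecutive eigenvalues of $E_j(\rho)$ differ by $o(1)$, uniformly in $\ell$ and $\rho$. Moreover $\Pi_{\ell'}\phi\Pi_\ell=0$ when $|\ell-\ell'|$ exceeds the degree of $\phi$. So $[E_j(\rho),\phi]$ is a sum of a fixed number of block diagonals, each of norm $o(1)$. It follows that the left side of \eqref{Wlim} equals $\frac12\int\phi|a_j|^2\df y+o(1)$. Polynomials are dense in $C(\Sp)$, and the lemma follows.
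\end{proof}

\begin{proposition}\label{prop:zero}
If (H), (G), (F) and \eqref{quasi} hold, then $\mu=0$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:known}(iii), no ray in $\supp\mu$ is observed.

\emph{Step 1. The amplitudes tend weakly to zero.} Let $y\in\supp\sigma$. The generalized ray leaving the origin with direction $y$ lies in $\supp\mu$. By (G) it cannot continue forever, so it returns to the origin. Thus $\supp\sigma\subset\mathcal L$.

If $d=0$, an unobserved loop run alternately forward and backward would violate (G). In that case $\mathcal L=\emptyset$, so $\sigma=0$ and $a_j\to0$. If $d>0$, let $a$ be a weak limit point of $(a_j)$. Then $a=S\bar a$ and $\frac12|a|^2\df y\le\sigma$. So $a$ vanishes almost everywhere outside $\mathcal L$. By (F), both $\bar a$ and $S\bar a$ vanish on $U$, and Lemma \ref{lem:anti} gives $a=0$.

\emph{Step 2. Passage through the origin.} Suppose that the incoming radial ray with direction $y$ lies in $\supp\mu$. We claim that $\supp\mu$ contains an outgoing radial ray whose direction $y'$ satisfies $\dist(y,y')=d$. Let $P$ be the point of the incoming ray with $\rho=\rho_0/2$. Either $P\in\supp\mu^1$ or $y\in\supp\sigma$.

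In the first case, $P$ is a limit of non-radial points $P_i\in\supp\mu$. Follow the free ray from $P_i$ past the origin until $\rho$ takes its initial value again, at a point $P_i'$. This arc stays in $\{0<|x|<R_0\}$, so $P_i'\in\supp\mu$. Its angular momentum tends to zero and the angle it sweeps tends to $\tau$. A limit point of $(P_i')$ lies on the required outgoing ray.

In the second case, suppose that no point of $\supp\sigma$ is at distance $d$ from $y$. By compactness, there are real $\phi,\psi\in C^\infty(\Sp)$ such that $\phi(y)=1$, $\psi=1$ on $\supp\sigma$, and no pair in $\supp\phi\times\supp\psi$ is at distance $d$. Write
\[
\phi a_j=\phi S\psi\,\overline{a_j}+\phi S(1-\psi)\overline{a_j}.
\]
The operator $\phi S\psi$ has a smooth kernel, so it is compact, and the first term tends to zero in $L^2(\Sp)$ by Step 1. The second tends to zero by Lemma \ref{lem:amp}. Hence $\int\phi^2\df\sigma=0$, contrary to $y\in\supp\sigma$. So some $y'\in\supp\sigma$ is at distance $d$ from $y$, and the claim follows from \eqref{sigma}.

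\emph{Step 3. Conclusion.} Suppose $\mu\ne0$. Follow a generalized ray in $\supp\mu$, and continue it by Step 2 whenever it reaches the origin. Two visits to the origin are at least $2\rho_0$ apart in time. We obtain an unobserved geometric ray on $[0,\infty)$, which contradicts (G).
\end{proof}

\section{Observability}\label{S4}

\subsection{Observation on the multiplier set}

\begin{theorem}\label{thm:mult}
Let $N\ge2$, $\alpha\in(0,2)$ and $\pt\Om\in C^3$. There is an absolute constant $C$ such that
\begin{equation}\label{upper}
K(T,\Gamma_0)\le\frac{C\theta}{(2-\alpha)T}\exp\Big(\frac{CR_1^{2-\alpha}}{(2-\alpha)^2T}\Big)\qquad\text{for all }T>0.
\end{equation}
For every open $\Gamma\subset\pt\Om$,
\begin{equation}\label{lower}
\liminf_{T\to0}T\log K(T,\Gamma)\ge\frac{2R_0^{2-\alpha}}{(2-\alpha)^2}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{lem:rellich} and Proposition \ref{prop:cost} give \eqref{upper}.

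For \eqref{lower} we use data smoothed by the heat flow, as in \cite{Miller04}. Fix $\epsilon\in(0,\rho_0)$ and $0\ne\psi\in C_0^\infty(\{0<\rho<\epsilon\})$, and let $v(s)=\cos(s\A^{1/2})\psi$. Since $w|\nabla\rho|^2=1$, the quantity
\[
\int_\Om e^{\kappa(\max(\rho,\epsilon)-s)}\big(|\pt_sv|^2+w|\nabla v|^2\big)\df x
\]
is nonincreasing in $s$ for every $\kappa>0$. Letting $\kappa\to\infty$ shows that $v=0$ where $\rho>\epsilon+|s|$. So $\pt_\nu v(s)=0$ for $|s|<r:=\rho_0-\epsilon$. By \eqref{trace}, $\pt_\nu v(s)$ is bounded in $L^2(\pt\Om)$ for $s\in\R$.

Put $z=\frac T2-\im(t-\frac T2)$. The function
\[
\vp(t)=e^{-z\A}\psi=(4\pi z)^{-1/2}\int_\R e^{-s^2/(4z)}v(s)\df s
\]
solves \eqref{eq}. For $0\le t\le T$ we have $|z|\ge T/2$ and $\Real(1/z)\ge1/T$. Hence $\|\pt_\nu\vp(t)\|_{L^2(\pt\Om)}\le C_\psi e^{-r^2/(4T)}$. On the other hand, $\|\vp(0)\|_1\to\|\psi\|_1$ as $T\to0$. The lower limit in \eqref{lower} is thus at least $r^2/2$, and we let $\epsilon\to0$.
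\end{proof}

\subsection{Observation under geometric conditions}

\begin{theorem}\label{thm:gcc}
Let $N\ge2$ and $\alpha\in(0,2)$, and assume (H). Let $\Gamma\subset\pt\Om$ be open and satisfy (G) and (F). There is $C=C(\Om,\Gamma,\alpha)$ such that
\[
\int_\Om|x|^\alpha|\nabla\vp^0|^2\df x\le Ce^{C/T}\int_0^T\!\!\int_\Gamma|\pt_\nu\vp|^2\df S\df t
\]
for all $T>0$ and all $\vp^0\in H_0^1(\Om;w)$. By \eqref{lower}, the order $1/T$ of the exponent is optimal.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:cost} it suffices to prove \eqref{res}, and we may restrict to real $u$. If \eqref{res} fails for all constants, there are $k_j\ge0$ and real $v_j\in D(\A)$ with
\[
\|v_j\|_1=1,\qquad\|(\A-k_j^2)v_j\|\to0,\qquad\|\pt_\nu v_j\|_{L^2(\Gamma)}\to0 .
\]
After extraction, $k_j$ has a finite or infinite limit.

\emph{Step 1. Bounded frequencies.} If the limit is finite, a subsequence of $(v_j)$ converges in $L^2(\Om)$, and then in $D(\A)$ by the equation. The limit $v\ne0$ is an eigenfunction with $\pt_\nu v=0$ on $\Gamma$. The set $\Gamma$ is nonempty by (G). Let $B$ be a small ball centered on $\Gamma$. The extension of $v$ by zero solves an elliptic equation with analytic coefficients in $(\Om\cup B)\setminus\{0\}$, which is connected since $N\ge2$. It is analytic there and vanishes on an open set. So $v=0$, a contradiction.

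\emph{Step 2. High frequencies.} If $k_j\to\infty$, then $k_j\|v_j\|\to1$, so $u_j=v_j/\|v_j\|$ satisfies \eqref{quasi}. Propositions \ref{prop:zero} and \ref{prop:known}(i) show that, along a subsequence, $u_j\to0$ in $L^2$ outside every neighborhood of the origin. By Caccioppoli's inequality, $h_j\nabla u_j\to0$ in $L^2_{\rm loc}(\Om\setminus\{0\})$.

Let $\chi\in C_0^\infty(\Om)$ equal $1$ near the origin. Then $\|\chi u_j\|\to1$ and $\|(\A-k_j^2)(\chi u_j)\|=o(k_j)$. These two facts give $\|\chi u_j\|_1\sim k_j$. But \eqref{rellich}, applied to $\chi u_j$, gives $\|\chi u_j\|_1=o(k_j)$. This is again a contradiction.
\end{proof}

If $\Om$ is strictly star-shaped about the origin, then $\Gamma_0$ is the whole boundary. The next result shows that an explicit part can be omitted when $\alpha<1$.

\begin{corollary}\label{cor:patch}
Let $N\ge2$ and $0<\alpha<1$, and assume (H). Let $e$ be a unit vector and let $Z$ be a compact subset of
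\[
\Big\{x\in\pt\Om:\ e\cdot\nu(x)\ge0,\ \ \angle(x,e)<\pi\,\frac{1-\alpha}{2-\alpha}\Big\}.
\]
Then $K(T,\pt\Om\setminus Z)\le Ce^{C/T}$ for all $T>0$. In particular, $Z$ can be a small closed neighborhood in $\pt\Om$ of any $p\in\Gamma_0$, for instance of a boundary point nearest to the origin.
\end{corollary}

\begin{proof}
Here $\pi<\tau<2\pi$ and $d=2\pi-\tau=2\pi\frac{1-\alpha}{2-\alpha}<\pi$. The directions of the points of $Z$ lie in a closed cap $D$ about $e$ of radius $r<d/2<\pi/2$. Outside $Z$, an unobserved ray neither reflects nor glides. So a ray from the origin with direction outside $D$ is observed before it returns. Thus $\mathcal L\subset D$, and (F) holds with $U=\{y\cdot e<0\}$.

Suppose that a geometric ray on $[0,\infty)$ is not observed. It visits $Z$ in every time interval longer than $2\rho_1$. Between two consecutive visits it is free, apart from a possible passage through the origin. It therefore sweeps an angle $\vartheta\le\tau=2\pi-d$ along a great circle. The two end directions lie in $D$, so their distance is less than $d$, which forces $\vartheta<d$. Hence the arc misses the origin, and its direction stays in the convex cap $D$.

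After the first visit to $Z$ we thus have $e\cdot x\ge|x|\cos r$. By \eqref{ham}, $e\cdot\xi$ decreases at rate at least $\alpha\cos r/(2R_1)$. Reflection and gliding only decrease it further, since $e\cdot\nu\ge0$ on $Z$. But $|\xi|\le R_0^{-\alpha/2}$ at every visit to $Z$. This contradiction proves (G), and Theorem \ref{thm:gcc} applies. For the last assertion take $e=p/|p|$.
\end{proof}

\begin{remark}
If $Z$ contains a nearest point $p$, the segment $[0,p]$ carries an unobserved loop, which diffraction at the origin can repeat indefinitely. If $Z$ contains an open piece of the sphere $\{|x|=R_0\}$, an open family of unobserved rays refocuses at the origin. Corollary \ref{cor:patch} allows both situations.
\end{remark}

\subsection{Failure of observability for \texorpdfstring{$\alpha>1$}{alpha>1}}

For $\alpha>1$, a ray can leave a nearest boundary point, turn once around the origin and come back. When this periodic ray is stable, it carries quasimodes. We construct them by the Gaussian beam method of \cite{BB,Ralston}.

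\begin{theorem}\label{thm:fail}
Let $N=2$, $1<\alpha<2$ and $\pt\Om\in C^\infty$. Let $p\in\pt\Om$ satisfy $|p|=R_0$, and let $\kappa$ be the curvature of $\pt\Om$ at $p$, positive for a disc. Assume that
\[
1-\kappa R_0=\beta\sin^2\gamma,\qquad0<\gamma<\pi/2,\quad\gamma/\pi\notin\mathbb Q .
\]
If $p\notin\overline\Gamma$, then $K(T,\Gamma)=\infty$ for every $T>0$. The curvature assumption holds for the unit disc centered at $x_0$, for all but countably many values of $|x_0|\in(0,\beta)$.
\end{theorem}

\begin{proof}
For the disc, $1-\kappa R_0=|x_0|$, which gives the last assertion.

\emph{Step 1. Flat coordinates.} Identify $\R^2$ with $\mathbb C$ so that $p=R_0$. In the variable $z=x^\beta/\beta$,
\[
\A=|z|^{-c}\,\mathcal P\,|z|^{c},\qquad\mathcal P=-\Delta_z+c^2|z|^{-2},\qquad c=\beta^{-1}-1 .
\]
Let $\arg x$ range over a neighborhood of $[0,2\pi]$, and put $\psi=\pi\beta<\pi/2$. The boundary near $p$ has two images, $b_0(\eta)$ and $b_1(\eta)=e^{2\im\psi}b_0(\eta)$. We parametrize them counterclockwise by arc length, with $b_0(0)=\rho_0$.

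For a polar graph $r(\vartheta)$ of curvature $\kappa$, one has $1-\kappa r=(\log r)''$ at a critical point of $r$. The change of variable divides this quantity by $\beta$. So both images have curvature $\tilde\kappa=\rho_0^{-1}\cos^2\gamma$ at $\eta=0$.

The chord from $b_0(0)$ to $b_1(0)$ has length $l=2\rho_0\sin\psi$. Its interior lies in $\{0<|z|<\rho_0\}$ and so corresponds to points of $\Om\setminus\{0\}$. In suitable Cartesian coordinates $(s,n)$ the chord is $[0,l]\times\{0\}$, and
\begin{equation}\label{curves}
\begin{split}
b_0(\eta)&=\big(\eta\cos\psi+\tfrac12\tilde\kappa\eta^2\sin\psi+O(\eta^3),\ \eta\sin\psi+O(\eta^2)\big),\\
b_1(\eta)&=\big(l+\eta\cos\psi-\tfrac12\tilde\kappa\eta^2\sin\psi+O(\eta^3),\ -\eta\sin\psi+O(\eta^2)\big).
\end{split}
\end{equation}
Put $q(s)=s-\frac l2(1+\im\tan\gamma)$. Then
\begin{equation}\label{q}
\Image\frac1q>0,\qquad-\frac{q(0)}{q(l)}=e^{2\im\gamma},\qquad\Big(\frac1{q(l)}-\frac1{q(0)}\Big)\sin^2\psi=2\tilde\kappa\sin\psi .
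\end{equation}
Below, $\simeq$ means equality to infinite order at $n=0$ or at $\eta=0$, and $s$ ranges over a neighborhood of $[0,l]$.

\emph{Step 2. The phase.} We seek a formal series $\phi=s+n^2/(2q)+\sum_{j\ge3}\phi_j(s)n^j$ with
\begin{equation}\label{phase}
\nabla\phi\cdot\nabla\phi\simeq1,\qquad\phi\circ b_1\simeq\phi\circ b_0+l .
\end{equation}
Both relations hold through order two, by \eqref{curves} and \eqref{q}. At order $j\ge3$, the first prescribes $\phi_j'+j\phi_j/q$ in terms of earlier coefficients. The second prescribes $(-1)^j\phi_j(l)-\phi_j(0)$. For the homogeneous solution $q^{-j}$, the latter expression equals $q(0)^{-j}(e^{2\im j\gamma}-1)\ne0$. So $\phi_j$ exists.

\emph{Step 3. The amplitudes.} Fix a continuous branch of $q^{1/2}$ and put $\omega=q(0)^{1/2}/q(l)^{1/2}$, so that $|\omega|=1$. Let $\mathcal T=2\nabla\phi\cdot\nabla+\Delta\phi$. We seek $\lambda_*\in\mathbb C$ and formal series $A_i=\sum_{j\ge0}A_{i,j}(s)n^j$, $i=0,1$, with
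\begin{equation}\label{transport}
\mathcal TA_0\simeq0,\qquad\im\mathcal TA_1\simeq(\mathcal P-\lambda_*)A_0,\qquad A_i\circ b_1\simeq\omega\,A_i\circ b_0 .
\end{equation}
We construct $A_0$ first and then $A_1$. At order $j$, these relations prescribe
\[
2A_{i,j}'+(2j+1)A_{i,j}/q\qquad\text{and}\qquad(-1)^jA_{i,j}(l)-\omega A_{i,j}(0).
\]
For the homogeneous solution $q^{-j-1/2}$, the second expression equals $\omega q(0)^{-j-1/2}(e^{2\im j\gamma}-1)$. So every order $j\ge1$ is solvable.

At order zero take $A_{0,0}=q^{-1/2}$ and $A_{1,0}=q^{-1/2}g$, where $2\im g'=q^{1/2}(\mathcal PA_0)(s,0)-\lambda_*$. The boundary relation is $g(l)=g(0)$, and we choose $\lambda_*$ so that it holds. By Borel's lemma we realize $\phi,A_0,A_1$ as smooth functions. By \eqref{q}, $\Image\phi\ge c_0n^2$ for small $|n|$, with $c_0>0$.

\emph{Step 4. Quasimodes.} Let $k\to\infty$ through the solutions of $e^{\im kl}\omega=-1$. Let $\chi(n)$ be a cutoff with small support, equal to $1$ near $0$. On the thin strip between $b_0$ and $b_1$, consider
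\[
|z|^{-c}\chi(n)e^{\im k\phi}(A_0+k^{-1}A_1).
\]
Transfer this function to $\overline\Om$, adding the two sheets where they overlap near $p$. The result $\tilde u_k$ is smooth and vanishes near the origin and near $\overline\Gamma$. The middle of the chord gives $\|\tilde u_k\|\ge c_1k^{-1/4}$ with $c_1>0$.

For any amplitude $A$,
\[
e^{-\im k\phi}(\mathcal P-k^2-\lambda_*)(e^{\im k\phi}A)=k^2(\nabla\phi\cdot\nabla\phi-1)A-\im k\mathcal TA+(\mathcal P-\lambda_*)A .
\]
A function vanishing to infinite order at $n=0$, multiplied by $e^{\im k\phi}$, is $O(k^{-\infty})$. So \eqref{phase} and \eqref{transport} give $\|(\A-k^2-\lambda_*)\tilde u_k\|=O(k^{-5/4})$.

On $\pt\Om$ both phases have imaginary part at least a positive multiple of $\eta^2$. By \eqref{phase}, \eqref{transport} and the choice of $k$, the two sheets cancel there up to $O(k^{-\infty})$ in $C^2(\pt\Om)$. Subtract an extension of this trace that is $O(k^{-\infty})$ in $C^2$ and supported near $p$, and normalize. With $\Lambda_k=k^2+\lambda_*$, we obtain $u_k\in D(\A)$ such that
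\[
\|u_k\|=1,\qquad\|(\A-\Lambda_k)u_k\|=O(k^{-1}),\qquad\pt_\nu u_k=0\ \text{ on }\Gamma .
\]
Since $\A$ is self-adjoint, this forces $\lambda_*\in\R$. Also $\|u_k\|_1\sim k$.

\emph{Step 5. Conclusion.} Fix $T$ and put $v(t)=e^{\im t\A}u_k-e^{\im t\Lambda_k}u_k$. Uniformly on $[0,T]$, Duhamel's formula gives $\|v\|=O(k^{-1})$, and clearly $\|(\A-\Lambda_k)v\|=O(k^{-1})$. Hence $\|\A v\|=O(k)$ and $\|v\|_1=O(1)$. By \eqref{trace},
\[
\int_0^T\|\pt_\nu e^{\im t\A}u_k\|_{L^2(\Gamma)}^2\df t=\int_0^T\|\pt_\nu v\|_{L^2(\Gamma)}^2\df t=O(k)=o(\|u_k\|_1^2).
\]
So \eqref{obs} fails.
\end{proof}

\section{Conclusion}\label{S5}

For observation on $\Gamma_0$, the degeneracy imposes no minimal time and no relation between $\alpha$ and $N$. Its strength appears in the cost, through the factor $(2-\alpha)^{-2}$ in the exponent. It also affects which smaller sets can be used. Under (H), conditions (G) and (F) are sufficient in every time, and in the plane the role of the nearest boundary point changes at $\alpha=1$.

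We do not claim that (G) or (F) is necessary, and we do not know whether (F) can be removed from Theorem \ref{thm:gcc}. Whether a neighborhood of the nearest point can always be left unobserved is not decided here for $\alpha=1$, nor for $\alpha>1$ and $N\ge3$.

\end{document}
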